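\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cZ}{\mathcal{Z}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{defi}[theo]{Definition}

\title{Overshooting the execution target:\\ a characterization of price impact kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the decay kernels of linear price impact under which a risk-neutral investor never overshoots the execution target, for every deterministic liquidity profile with positive definite costs. When trading takes place at arbitrary finite sets of dates, a positive kernel has this property if and only if it satisfies Kingman's inequalities for regenerative phenomena. When trading is continuous and the profile includes instantaneous impact, a positive integrable convolution kernel has it if and only if it is completely positive. Power laws and some non-monotone kernels qualify, while linear decay does not. We also treat random market depth in discrete time, for kernels that take values in $(0,1)$ at positive lags and vanish at infinity. If depth is known one date ahead, only exponential decay, up to a time change, excludes overshooting. For general adapted depth no such kernel does.

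\smallskip
\emph{Keywords:} optimal trade execution; transient price impact; time-varying market depth; negative resilience; premature closure; regenerative phenomena; completely positive kernel.

\smallskip
\emph{2020 MSC:} Primary: 91G10; 45D05. Secondary: 60K05; 93E20.
\end{abstract}

\section*{Introduction}

An investor who sells a large position depresses the price, and this effect outlasts the trade. In linear models it is described by two inputs. A sale of $\xi$ shares at time $s$ lowers the price at a later time $t$ by $\gamma_s\,g(s,t)\,\xi$, where $1/\gamma_s$ is the market depth and $g$ is the decay kernel. In some models the cheapest way to close the position is to sell more than one holds and to buy the excess back. The subject of this paper is the question of which kernels produce such \emph{overshooting}.

The question comes from Ackermann, Kruse and Urusov \cite{AKU}. They study a stochastic order book of Obizhaeva--Wang type \cite{OW}, where $g(s,t)=\exp(-\int_s^t\rho_u\,du)$ and the resilience $\rho$ may be negative. Under a structural condition that makes the costs convex, and an independence assumption on the coefficients, they prove that the optimal position does not jump over zero if $\rho\ge0$. Negative resilience near the terminal time, in contrast, forces it to jump over zero or to reach zero early. They note a similar pattern in other models: the position keeps its sign in Horst and Kivman \cite{HK}, but it can change sign under the self-exciting order flow of Fu, Horst and Xia \cite{FHX}. This suggests that overshooting is the mark of impact that grows after a trade.

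All these models have exponential memory, whereas empirical work points to power laws \cite{BGPW}. We show that for general kernels the dividing line is different from the one between decay and growth, and we locate it exactly. Throughout, the investor is risk-neutral and the initial price deviation is zero. A liquidity profile is called \emph{admissible} if every nonzero trading schedule has positive costs. The results are as follows.

\begin{enumerate}[(1)]
\item A positive kernel excludes overshooting, for all finite sets of trading dates and all admissible deterministic depth profiles, if and only if it is \emph{regenerative} (Theorem~\ref{th:disc}). For continuous convolution kernels this is the class of standard $p$-functions of Kingman \cite{K64,K72}, which is parametrized by a L\'evy measure (Corollary~\ref{co:king}).

\item For continuous trading, a positive integrable convolution kernel excludes overshooting, for all admissible deterministic profiles of depth and instantaneous impact, if and only if it is \emph{completely positive} (Theorem~\ref{th:cont}). Singular kernels are included. Sufficiency persists without instantaneous impact if depth is Lipschitz and the costs are coercive (Theorem~\ref{th:pure}).

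\item Let depth be random and time discrete, and consider kernels with $0<g(s,t)<1$ for $s<t$ that vanish as $t\to\infty$. For predictable depth, overshooting is excluded precisely when $g(r,t)=g(r,s)g(s,t)$. For adapted depth it is never excluded (Theorem~\ref{th:stoch}).
\end{enumerate}

The class in (1) has an economic description. When the L\'evy measure is finite, the price deviation $D$ caused by a position path $X$ satisfies
\begin{equation}\label{eq:feedback}
dD_t=-\rho D_t\,dt+\int_{(0,\infty)}(D_{t-u}-D_t)\,\nu(du)\,dt+\gamma_t\,dX_t
\end{equation}
with $\rho\ge0$, $\nu\ge0$, and $D=0$ before trading starts. Past deviations may thus re-excite the price with any distribution of delays, provided that the net resilience $\rho$ is nonnegative. The sign condition of \cite{AKU} corresponds to $\nu=0$. With memory the threshold moves: the kernel $e^{-\rho t}t^{-1/2}$ on $(0,T)$ admits overshooting if and only if $\rho T$ is below a constant that is approximately $-0.854$ (Example~\ref{ex:power}).

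\medskip
We next relate these results to earlier work. For constant depth, Alfonsi, Schied and Slynko \cite{ASS} and Gatheral, Schied and Slynko \cite{GSS} prove that convex nonincreasing kernels give monotone optimal strategies. Monotonicity is lost when depth varies, already for exponential decay; see Fruth, Sch\"oneborn and Urusov \cite{FSU} and Alfonsi and Infante Acevedo \cite{AI}. Example~\ref{ex:linear} shows that convexity then does not even preserve the sign of the position. Palmari, Lillo and Eisler \cite{PLE} give sufficient conditions for well-posedness and monotonicity under time-dependent permanent and instantaneous impact. Abi Jaber and Neuman \cite{AN} solve execution problems with general Volterra kernels by operator formulas. We are not aware of an earlier characterization of the kernels that preserve the sign of the position under varying depth.

The classes of kernels that appear here are classical. Completely positive kernels are due to Cl\'ement and Nohel \cite{CN}. The first of Kingman's two families of inequalities also describes the nonnegativity preserving kernels of Alfonsi \cite{A}. Closest in spirit is the theorem of Lee \cite{L} that complete positivity is equivalent to nonnegative costs for all inputs and all monotone nonlinear transformations of the impact. That theorem concerns the sign of the costs at constant depth. We assume positive costs, vary the depth, and study the sign of the optimal position. Our sufficiency proofs combine a change of variables with the standard truncation argument for Stieltjes matrices and Dirichlet forms. For necessity we construct profiles near the boundary of admissibility, whose optimal strategies reveal the inverse of the kernel.

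Section~\ref{se:form} sets up the models and Section~\ref{se:sol} introduces the change of variables. The characterizations for deterministic depth are proved in Section~\ref{se:main}, and random depth is treated in Section~\ref{se:stoch}. Section~\ref{se:cs} contains examples.

\section{Problem formulation}\label{se:form}

The initial position is $x>0$. As in \cite{AKU}, the unaffected price is taken to be a martingale, so that only the deviation from it enters the expected costs. Sales are counted as positive trades.

\subsection{Trading at finitely many dates}

Let $I\subseteq[0,\infty)$ be an interval. A \emph{decay kernel} is a function $g\colon\{(s,t)\in I^2:s\le t\}\to(0,\infty)$ with $g(t,t)=1$. No monotonicity or regularity is assumed. A \emph{calendar} is a set of dates $t_0<\dots<t_n$ in $I$ with $n\ge1$, and we write $g_{ij}=g(t_i,t_j)$. A \emph{profile} is a vector $\gamma\in(0,\infty)^{n+1}$.

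Trades $\xi\in\R^{n+1}$ produce the deviation $-\sum_{i<j}\gamma_ig_{ij}\xi_i$ just before $t_j$. In a block-shaped order book they cost
\begin{equation}\label{eq:J}
J(\xi)=\frac12\sum_{j}\gamma_j\xi_j^2+\sum_{i<j}\gamma_ig_{ij}\xi_i\xi_j .
\end{equation}
The profile is \emph{admissible} if $J(\xi)>0$ for all $\xi\ne0$. Then $J$ has a unique minimizer $\xi^*$ subject to $\sum_j\xi_j=x$, and the optimal position after the trade at $t_i$ is $X^*_i=\sum_{j>i}\xi^*_j$.

\begin{defi}
The optimal strategy \emph{overshoots} if $X_i^*<0$ for some $i$. It \emph{closes prematurely} if $X^*_i=0$ for some $i<n$.
\end{defi}

Admissibility is stronger than the absence of profitable round trips. It plays the role of the structural condition in \cite{AKU}; compare \eqref{eq:V} below.

For two dates, admissibility means $\gamma_1>g_{01}^2\gamma_0$, and
\begin{equation}\label{eq:two}
\xi_0^*=x\,\frac{\gamma_1-g_{01}\gamma_0}{\gamma_0+\gamma_1-2g_{01}\gamma_0},\qquad
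X_0^*=x\,\frac{(1-g_{01})\gamma_0}{\gamma_0+\gamma_1-2g_{01}\gamma_0}.
\end{equation}
The denominator equals $2J(1,-1)>0$. If $g_{01}^2<\gamma_1/\gamma_0<g_{01}$, the investor begins with a purchase. So no decaying kernel gives monotone strategies for all admissible profiles.

\subsection{Continuous trading}

Fix $T>0$ and $G\in L^1(0,T)$ with $G>0$ a.e. We write $L\xi=G*\xi$ for the Volterra convolution, which is a compact operator on $L^2(0,T)$. Functions are identified with multiplication operators. A \emph{profile} is now a pair $(\gamma,\eta)$ of positive measurable functions on $[0,T]$ that are bounded and bounded away from zero. Here $\eta$ is the instantaneous impact. A selling rate $\xi\in L^2(0,T)$ costs
\begin{equation}\label{eq:Jc}
J(\xi)=\int_0^T\Big(\frac{\eta_t}2\xi_t^2+\xi_t\int_0^tG(t-s)\gamma_s\xi_s\,ds\Big)dt
=\frac12\langle\xi,C\xi\rangle,
\end{equation}
where $C=\eta+L\gamma+\gamma L^*$.

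The profile is \emph{admissible} if $J(\xi)>0$ for all $\xi\neq0$. Since $\eta^{-1/2}C\eta^{-1/2}$ is a compact perturbation of the identity, $C$ is then coercive. The unique minimizer $\xi^*$ subject to $\int_0^T\xi_t\,dt=x$ is a positive multiple of $C^{-1}\one$. It \emph{overshoots} if $X^*_t=\int_t^T\xi^*_s\,ds$ is negative for some $t$. We use the same notions on shorter intervals $[0,\tau]$.

\section{Solution of the trade execution problem}\label{se:sol}

Fix a calendar. Let $U$ be the upper triangular matrix with entries $g_{ij}$, $i\le j$, and write $U^{-1}=\mathrm{Id}-F$. The matrix $F=(f_{ij})$ is strictly upper triangular and is determined by the renewal equations
\begin{equation}\label{eq:renewal}
g_{ij}=\sum_{i\le l<j}g_{il}f_{lj},\qquad i<j.
\end{equation}
For instance, $f_{01}=g_{01}$ and $f_{02}=g_{02}-g_{01}g_{12}$. We also put
\[
q_{ij}=1-\sum_{i\le l<j}f_{lj},\qquad i\le j .
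\]
Both $f_{ij}$ and $q_{ij}$ depend only on the dates $t_i,\dots,t_j$.

\begin{propo}\label{pr:sol}
Let $\Gamma=\diag(\gamma_0,\dots,\gamma_n)$, $S=\Gamma-F^\top\Gamma F$ and $q=(q_{0j})_{j=0}^n$. The profile $\gamma$ is admissible if and only if $S$ is positive definite. In this case $z=U\xi^*$ satisfies
\begin{equation}\label{eq:foc}
Sz=mq,\qquad m=\frac{x}{q^\top S^{-1}q}>0,
\end{equation}
and
\begin{equation}\label{eq:X}
X^*_{i-1}=\sum_{j\ge i}q_{ij}z_j,\qquad i=1,\dots,n.
\end{equation}
\end{propo}

\begin{proof}
For arbitrary $\xi$ let $z=U\xi$. Then $z-\xi=Fz$, and \eqref{eq:J} gives
\[
2J(\xi)=\sum_i\gamma_i\xi_i(2z_i-\xi_i)=\sum_i\gamma_i\big(z_i^2-(Fz)_i^2\big)=z^\top Sz .
\]
Summing $\xi_l=z_l-\sum_{j>l}f_{lj}z_j$ over $l\ge i$ yields $\sum_{l\ge i}\xi_l=\sum_{j\ge i}q_{ij}z_j$. This proves \eqref{eq:X} and turns the constraint into $q^\top z=x$. As $q_{00}=1$, we have $q\neq0$, and \eqref{eq:foc} is the Lagrange condition.
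\end{proof}

We will apply the following standard fact on $\R^{n+1}$ and on $L^2(0,T)$. An operator is \emph{positivity preserving} if it maps nonnegative functions to nonnegative functions.

\begin{lemma}\label{le:Z}
Let $S$ be a bounded symmetric operator with $\langle z,Sz\rangle>0$ for $z\ne0$. Assume that $S$ is a multiplication operator minus a positivity preserving operator. Then $Sz\ge0$ implies $z\ge0$.
\end{lemma}

\begin{proof}
Since $z^+z^-=0$, we have $\langle Sz^+,z^-\rangle\le0$. Hence $0\le\langle Sz,z^-\rangle\le-\langle Sz^-,z^-\rangle$, and so $z^-=0$.
\end{proof}

\section{Overshooting and premature closure}\label{se:main}

\subsection{Finitely many dates}

\begin{defi}
A decay kernel is \emph{regenerative} if, for every calendar,
\begin{equation}\label{eq:reg}
f_{ij}\ge0\quad\text{and}\quad q_{ij}\ge0\qquad\text{for all }i<j .
\end{equation}
\end{defi}

\begin{theo}\label{th:disc}
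Let $g$ be a decay kernel.

\smallskip
(i) The optimal strategy is free of overshooting for every calendar and every admissible profile if and only if $g$ is regenerative.

\smallskip
(ii) It is free of both overshooting and premature closure for every calendar and every admissible profile if and only if $g$ is regenerative and $g(s,t)<1$ for all $s<t$.
\end{theo}

Three comments may help to read condition \eqref{eq:reg}.
\begin{enumerate}[(a)]
\item It says that there is a Markov chain running backwards through the calendar, which jumps from $t_j$ to $t_i$ with probability $f_{ij}$ and is killed with probability $q_{0j}$. By \eqref{eq:renewal}, $g_{ij}$ is the probability that the chain started at $t_j$ visits $t_i$.
\item For three dates it amounts to $g_{01},g_{12}\le1$ and
\[
g_{01}g_{12}\le g_{02}\le g_{01}g_{12}+1-g_{12}.
\]
\item If $g(s,t)=\exp(-\int_s^t\rho_u\,du)$, then $f_{ij}=0$ for $j>i+1$ and $q_{ij}=1-g_{j-1,j}$ for $i<j$. This kernel is regenerative if and only if $\rho\ge0$ a.e.
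\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
\textbf{1.} Let $g$ be regenerative and $\gamma$ admissible. The matrix $F^\top\Gamma F$ and the vector $q$ have nonnegative entries. Lemma~\ref{le:Z} and \eqref{eq:foc} give $z\ge0$, and \eqref{eq:X} gives $X^*_{i-1}\ge z_i\ge0$.

Assume in addition that $g<1$ off the diagonal. For $j\ge1$, the $j$-th row of \eqref{eq:foc} yields
\[
\gamma_jz_j=mq_{0j}+\sum_{i<j}f_{ij}\gamma_i(Fz)_i\ge mq_{0j}+\sum_{i\le j-2}f_{ij}\gamma_ig_{i,i+1}z_{i+1}.
\]
Moreover, $q_{0j}+\sum_{i\le j-2}f_{ij}=1-g_{j-1,j}>0$. Induction on $j$ shows that $z_1,\dots,z_n>0$. Hence $X^*_i>0$ for all $i<n$.

\smallskip
\textbf{2.} From now on assume that overshooting never occurs. It suffices to prove $q_{0n}\ge0$ and $f_{0n}\ge0$ for every calendar.

Take $\gamma_j=N^j$ and let $N\to\infty$. As $F$ is strictly upper triangular, $\Gamma^{1/2}F\Gamma^{-1/2}$ and $\Gamma F\Gamma^{-1}$ tend to zero. Consequently,
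\begin{equation}\label{eq:scales}
\Gamma^{-1/2}S\Gamma^{-1/2}\to\mathrm{Id}\qquad\text{and}\qquad\Gamma S^{-1}\to\mathrm{Id}.
\end{equation}
So the profile is admissible for large $N$, and $\gamma_nX^*_{n-1}/m=\gamma_nz_n/m\to q_{0n}$. This proves $q_{0n}\ge0$. It follows that all $q_{ij}$ are nonnegative.

\smallskip
\textbf{3.} Suppose that $f_{0n}<0$. Then $n\ge2$ and $q_{0n}=q_{1n}-f_{0n}>0$. Put $f=(f_{0j})_{j=1}^n$ and $q'=(q_{0j})_{j=1}^n$, and let $S'$ be the matrix of Proposition~\ref{pr:sol} for the dates $t_1,\dots,t_n$. Then
\[
S=\begin{pmatrix}\gamma_0&0\\0&S'-\gamma_0ff^\top\end{pmatrix}.
\]
Let $y=(S')^{-1}f$ and $w=(S')^{-1}q'$. Choose $\gamma_j=N^j$ for $j\ge1$. By \eqref{eq:scales} applied to $S'$, we have $N^jy_j\to f_{0j}$ and $N^jw_j\to q_{0j}$. Since $f_{01}>0$ and $q_{11}=1$, for large $N$ the matrix $S'$ is positive definite and
\begin{equation}\label{eq:signs}
y_n<0<w_n,\qquad\sum_{j\ge1}q_{1j}y_j>0 .
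\end{equation}
The parameter $\gamma_n$ enters $S'$ only through its last diagonal entry, so $\partial(f^\top w)/\partial\gamma_n=-y_nw_n\neq0$. After a small change of $\gamma_n$, we may thus assume that also $f^\top w\ne0$.

Now keep $\gamma_1,\dots,\gamma_n$ fixed. The profile is admissible exactly for $0<\gamma_0<1/(f^\top y)$, and then
\[
(z_1,\dots,z_n)^\top=m(w+\kappa y),\qquad\kappa=\frac{\gamma_0f^\top w}{1-\gamma_0f^\top y}.
\]
As $\gamma_0\uparrow1/(f^\top y)$, we have $|\kappa|\to\infty$. By \eqref{eq:X},
\[
\frac{X_0^*}{m\kappa}\to\sum_{j\ge1}q_{1j}y_j,\qquad\frac{X^*_{n-1}}{m\kappa}\to y_n .
\]
In view of \eqref{eq:signs}, $X_0^*$ and $X_{n-1}^*$ eventually have opposite signs. This is a contradiction, and (i) is proved.

Necessity in (ii) follows from (i) and \eqref{eq:two}.
\end{proof}

For convolution kernels the class can be described explicitly.

\begin{coro}\label{co:king}
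Let $G\colon[0,\infty)\to(0,\infty)$ be continuous with $G(0)=1$, and let $g(s,t)=G(t-s)$. Overshooting is excluded for all calendars and all admissible profiles if and only if
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\lambda t}G(t)\,dt=\Big(\lambda+\rho+\int_{(0,\infty)}(1-e^{-\lambda u})\,\nu(du)\Big)^{-1},\qquad\lambda>0,
\end{equation}
for some $\rho\ge0$ and some measure $\nu\geq 0$ with $\int(u\wedge1)\,\nu(du)<\infty$. In this case premature closure is excluded as well, unless $G\equiv1$.
\end{coro}

\begin{proof}
We use two theorems of Kingman \cite{K64}; see also \cite[Chapters 2 and 3]{K72}. The first says that $G$ is a $p$-function if and only if $f_{0n}\ge0$ and $\sum_{j=1}^nf_{0j}\le1$ for all calendars. The second says that the $p$-functions with $G(0+)=1$ are precisely the continuous functions with a representation \eqref{eq:laplace}.

For a convolution kernel, reflecting the calendar replaces $f_{ij}$ by $f_{n-j,n-i}$. So Kingman's inequalities are equivalent to \eqref{eq:reg}, and Theorem~\ref{th:disc}(i) gives the first claim.

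With $k(t)=\rho+\nu((t,\infty))$, formula \eqref{eq:laplace} is equivalent to $G+k*G=1$. Hence $G<1$ on $(0,\infty)$ unless $k\equiv0$, and Theorem~\ref{th:disc}(ii) applies.
\end{proof}

For finite $\nu$, convolving $G+k*G=1$ with $\gamma\,dX$ and differentiating gives \eqref{eq:feedback}.

\subsection{Continuous trading}

For $a>0$ let $r_a,s_a\in L^1(0,T)$ be the solutions of
\[
r_a+aG*r_a=aG,\qquad s_a+aG*s_a=1.
\]
The operator $A_a=(1/a+L)^{-1}$ is bounded on $L^1(0,T)$ and on $L^2(0,T)$. Writing $R_a$ for convolution with $r_a$, we have
\begin{equation}\label{eq:res}
A_a=a(\mathrm{Id}-R_a),\qquad A_a\one=as_a,\qquad A_aG=r_a .
\end{equation}
The kernel $G$ is \emph{completely positive} if $r_a\ge0$ and $s_a\ge0$ for all $a>0$. By \cite[Theorem~2.2]{CN}, this holds if and only if there are $b\ge0$ and a nonnegative nonincreasing $k\in L^1(0,T)$ with
\begin{equation}\label{eq:sonine}
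bG+k*G=1\quad\text{a.e.\ on }(0,T).
\end{equation}
The kernels of Corollary~\ref{co:king} are completely positive, with $b=1$. So are all locally integrable completely monotone kernels \cite{CN}. These include positive mixtures of exponentials, $(1+t)^{-\alpha}$ for $\alpha>0$, and $t^{-\alpha}$ for $0<\alpha<1$.

\begin{theo}\label{th:cont}
Let $G\in L^1(0,T)$ with $G>0$ a.e. The optimal strategy for \eqref{eq:Jc} is free of overshooting for every admissible profile $(\gamma,\eta)$ on $[0,T]$ if and only if $G$ is completely positive.
\end{theo}

\begin{proof}
\textbf{1.} Let $G$ be completely positive and $(\gamma,\eta)$ admissible. Put $\theta=\eta/(2\gamma)$, so that $C=(\theta+L)\gamma+\gamma(\theta+L^*)$. Choose $a$ so large that $d=\theta-1/a$ has a positive lower bound, and let $p=d/\theta$. Then $\sup p<1$ and $\|r_a\|_{L^1}=1-s_a(T)\le1$. Hence
\[
Q:=(A_a+d^{-1})^{-1}=\frac1a\sum_{j\ge0}(pR_a)^jp
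\]
exists and is positivity preserving. From $\theta+L=A_a^{-1}(A_a+d^{-1})d$ we obtain
\[
A:=(\theta+L)^{-1}=d^{-1}QA_a=d^{-1}-d^{-1}Qd^{-1}.
\]
The first expression and \eqref{eq:res} show that $A\one_{(t,T)}\ge0$ for every $t\in[0,T]$. The second shows that $S:=ACA^*=\gamma A^*+A\gamma$ satisfies the assumptions of Lemma~\ref{le:Z}.

Write $\xi^*=A^*z$. As $C\xi^*=m\one$ with $m>0$, we have $Sz=mA\one\ge0$. Therefore $z\ge0$ and $X_t^*=\langle A\one_{(t,T)},z\rangle\ge0$.

\smallskip
\textbf{2.} Conversely, assume that overshooting never occurs. Fix $a>0$ and $\tau\in(0,T)$. Let $(\gamma,\eta)$ be an admissible profile on $[0,\tau]$ with cost operator $C_0$. Put $v^0=\gamma C_0^{-1}\one$ and extend it by zero to $[0,T]$. We claim that
\begin{equation}\label{eq:test}
A_a\big(\one_{(\tau,T)}(1-Lv^0)\big)\ge0 .
\end{equation}

To see this, extend the profile by $\gamma_t=e^{Nt}$ and $\eta_t=e^{Nt}/a$ for $t>\tau$. The ratio $\eta/\gamma$ does not depend on $N$. For $s<t$ with $t>\tau$ we have
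\[
\gamma_s/\gamma_t\le\max\big\{e^{-N(t-s)},\ e^{-N\tau}\sup\nolimits_{[0,\tau]}\gamma\big\}.
\]
By Young's inequality and dominated convergence, the operators with kernels
\[
G(t-s)(\gamma_s/\gamma_t)^{\beta}\,\one_{\{s<t,\ t>\tau\}},\qquad\beta\in\{1/2,1\},
\]
tend to zero in norm as $N\to\infty$, and so do their adjoints.

The case $\beta=1/2$ shows that $\gamma^{-1/2}C\gamma^{-1/2}$ converges in norm to a block diagonal operator on $L^2(0,\tau)\oplus L^2(\tau,T)$. Its blocks $\gamma^{-1/2}C_0\gamma^{-1/2}$ and $1/a$ are coercive. So the extended profile is admissible for large $N$.

The function $v^N=\gamma C^{-1}\one$ solves $(\eta/\gamma+L+\gamma L^*\gamma^{-1})v^N=\one$. By the case $\beta=1$, the operator in this equation converges in norm to a block lower triangular operator. Its diagonal blocks are $C_0\gamma^{-1}$ and the restriction of $1/a+L$ to $L^2(\tau,T)$, and its lower block is that of $L$. The limit is invertible, so $v^N$ converges in $L^2$. On $(\tau,T)$ its limit $v$ is the left-hand side of \eqref{eq:test}.

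Absence of overshooting gives
\[
\int_t^TNe^{-N(s-t)}v^N_s\,ds\ge0,\qquad t\in(\tau,T).
\]
These functions converge to $v$ in $L^2(\tau,T)$. This proves \eqref{eq:test}.

\smallskip
\textbf{3.} On $[0,\tau]$ take $\eta=1$ and a constant $\gamma\downarrow0$. These profiles are eventually admissible and $v^0\to0$ in $L^2$. So \eqref{eq:test} yields $s_a\ge0$ on $(0,T-\tau)$. As $\tau$ is arbitrary, $s_a\ge0$.

\smallskip
\textbf{4.} It remains to prove $r_a\ge0$. Let $I_1=(0,\tau/2)$ and $I_2=(\tau/2,\tau)$, and let $B\colon L^2(I_1)\to L^2(I_2)$ be the corresponding block of $L$. It is compact, nonzero and positivity preserving. For $0<c<1/\|B\|$ consider the profile
\[
(\gamma,\eta)=(cN,N^2)\ \text{ on }I_1,\qquad(\gamma,\eta)=(1/N,1)\ \text{ on }I_2 .
\]
As $N\to\infty$, we have, in norm,
\[
\eta^{-1/2}C_0\eta^{-1/2}\to\begin{pmatrix}\mathrm{Id}&cB^*\\cB&\mathrm{Id}\end{pmatrix},\qquad
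\eta^{-1/2}\to\one_{I_2},\qquad\gamma\eta^{-1/2}\to c\one_{I_1}.
\]
The limiting operator is coercive. Thus the profile is eventually admissible, and solving the limiting system gives $v^0\to-\phi_c$ in $L^2$, where
\[
\phi_c=c^2B^*(\mathrm{Id}-c^2BB^*)^{-1}\one\ \text{ on }I_1,\qquad\phi_c=0\ \text{ elsewhere}.
\]
Hence \eqref{eq:test} implies
\begin{equation}\label{eq:test2}
A_a\big(\one_{(\tau,T)}(1+L\phi_c)\big)\ge0.
\end{equation}

Let $\Pi$ be the orthogonal projection onto the eigenspace of $BB^*$ for the eigenvalue $\|B\|^2$. Since $\|B^*|e|\|\ge\|B^*e\|$ for all $e$, this space contains a nonzero nonnegative function, so $\Pi\one\ne0$. By the spectral theorem,
\[
(1-c^2\|B\|^2)(\mathrm{Id}-c^2BB^*)^{-1}\one\to\Pi\one\qquad\text{as }c\uparrow1/\|B\|.
\]
The Neumann series shows that $\Pi\one\ge0$. Therefore $B^*\Pi\one$ is nonnegative and nonzero. Let $\phi^\tau$ be its multiple with integral one, extended by zero outside $I_1$. Multiplying \eqref{eq:test2} by $1-c^2\|B\|^2$ and passing to the limit, we get
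\[
A_a\big(\one_{(\tau,T)}\,G*\phi^\tau\big)\ge0 .
\]
Finally, $\phi^\tau$ is a probability density on $(0,\tau/2)$, so $\one_{(\tau,T)}\,G*\phi^\tau\to G$ in $L^1(0,T)$ as $\tau\downarrow0$. We conclude that $r_a=A_aG\ge0$.
\end{proof}

\subsection{Continuous trading without instantaneous impact}

We now set $\eta=0$ in \eqref{eq:Jc}, as in Obizhaeva--Wang type models. The costs become $J(\xi)=\langle\gamma\xi,L^*\xi\rangle$. Their infimum is in general not attained by a trading rate. In the spirit of \cite{AKUred}, we obtain the optimal position as an $L^2$-limit.

Let $G$ be completely positive. We take $k$ in \eqref{eq:sonine} right-continuous and extend it by the constant $k(T-)$ to $[T,\infty)$.

\begin{theo}\label{th:pure}
Let $G$ be completely positive, $\eta=0$, and $\gamma\colon[0,T]\to(0,\infty)$ Lipschitz. Assume that, for some $\eps>0$,
\begin{equation}\label{eq:coercive}
J(\xi)\ge\eps\|L^*\xi\|_{L^2}^2\qquad\text{for all }\xi\in L^2(0,T).
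\end{equation}
Then there is a unique $X^*\in L^2(0,T)$ to which the positions of every minimizing sequence converge in $L^2$, and $X^*\ge0$ a.e. If $k(T)>0$, then $X^*_t\ge c_*(T-t)^2$ a.e.\ for some $c_*>0$.

Moreover, for completely positive $G$ and positive Lipschitz $\gamma$, a sufficient condition for \eqref{eq:coercive} is
\begin{equation}\label{eq:V}
b\dot\gamma_t+(k*\dot\gamma)_t+\gamma_0k(t)+\gamma_tk(T-t)\ge2\eps\qquad\text{for a.e.\ }t.
\end{equation}
\end{theo}

We add three comments.
\begin{enumerate}[(a)]
\item For $G(t)=e^{-\rho t}$ we have $b=1$ and $k\equiv\rho$. The left-hand side of \eqref{eq:V} is then $\gamma_t(2\rho+\dot\gamma_t/\gamma_t)$. So \eqref{eq:V} extends the structural condition of \cite{AKU}, for deterministic depth, to kernels with memory.
\item If $G$ is continuous on $[0,T]$, a strategy of finite variation, possibly with block trades, costs $\frac12\iint\gamma_{s\wedge t}G(|t-s|)\,dX_s\,dX_t$. Spreading its trades over short intervals approximates both these costs and the position. Hence any minimizer of finite variation equals $X^*$ a.e.
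\item The necessity proof of Theorem~\ref{th:cont} uses the freedom to choose $\eta$. We do not claim a converse for continuous trading with $\eta=0$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
We may assume $x=1$.

\smallskip
\textbf{1.} Define $(Kz)_t=bz_t+\int_t^Tk(s-t)z_s\,ds$. This operator is positivity preserving, is bounded on $L^1$ and $L^2$, and commutes with $L^*$. By \eqref{eq:sonine},
\begin{equation}\label{eq:KL}
(KL^*\xi)_t=\int_t^T\xi_s\,ds .
\end{equation}
Let $\cZ$ be the space of Lipschitz functions on $[0,T]$ that vanish at $T$, extended by zero to $(T,\infty]$. Let $\bar\nu$ be the measure on $(0,\infty]$ with $\bar\nu((t,\infty])=k(t)$. For $z\in\cZ$ we have $Kz\in\cZ$, and Fubini's theorem gives
\begin{equation}\label{eq:H}
(Hz)_t:=-\frac d{dt}(Kz)_t=-(K\dot z)_t=-b\dot z_t+\int_{(0,\infty]}(z_t-z_{t+u})\,\bar\nu(du).
\end{equation}
The function $Hz$ is bounded, and $L^*Hz=z$ by \eqref{eq:KL}. If $\xi\in C_c^\infty(0,T)$, then $L^*\xi\in\cZ$ and $HL^*\xi=\xi$. So $H\cZ$ is dense in $L^2(0,T)$.

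For $y,z\in\cZ$ put
\[
\cE(y,z)=\frac12\int_0^T\gamma\,(yHz+zHy)\,dt,\qquad\ell(z)=(Kz)_0=bz_0+\int_0^Tkz\,dt .
\]
The rate $Hz$ has costs $\cE(z,z)$ and total volume $\ell(z)$. By \eqref{eq:H},
\begin{equation}\label{eq:disjoint}
\cE(y,z)\le0\qquad\text{if }y,z\ge0\text{ and }yz=0.
\end{equation}
Indeed, $z$ and $\dot z$ vanish on the open set $\{y>0\}$, so $yHz\le0$ a.e. In the same way $zHy\le0$ a.e.

\smallskip
\textbf{2.} We show that \eqref{eq:V} implies \eqref{eq:coercive}. Inserting
\[
2z_t(z_t-z_{t+u})=z_t^2-z_{t+u}^2+(z_t-z_{t+u})^2
\]
into \eqref{eq:H} gives $2z_t(Hz)_t\ge(H(z^2))_t+k(T-t)z_t^2$. Integration by parts yields
\[
\int_0^T\gamma H(z^2)\,dt=b\gamma_0z_0^2+\int_0^T(\gamma_0k+b\dot\gamma+k*\dot\gamma)z^2\,dt .
\]
Under \eqref{eq:V} it follows that $\cE(z,z)\ge\eps\|z\|_{L^2}^2$ on $\cZ$. By density we obtain \eqref{eq:coercive}.

\smallskip
\textbf{3.} Assume \eqref{eq:coercive}, and let $J^*\ge0$ be the infimum of the costs. For a minimizing sequence $(\xi^n)$, the parallelogram identity gives
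\[
J(\xi^n-\xi^l)\le2J(\xi^n)+2J(\xi^l)-4J^*\to0 .
\]
Hence $L^*\xi^n$ converges in $L^2$ to some $z^*$. Interlacing two sequences shows that $z^*$ does not depend on the sequence. By \eqref{eq:KL}, the positions converge to $X^*=Kz^*$. From now on we use a minimizing sequence of the form $\xi^n=Hz^n$ with $z^n\in\cZ$ and $\ell(z^n)=1$.

Let $\psi_t=T-t$. Integration by parts gives
\[
2\cE(\psi,z)=\gamma_0T\ell(z)+\int_0^T\big(\gamma zH\psi+(\gamma\psi)'Kz\big)\,dt .
\]
So there is $M>0$ such that
\begin{equation}\label{eq:psi}
|2\cE(\psi,z)-\gamma_0T\ell(z)|\le M\|z\|_{L^1},\qquad z\in\cZ .
\end{equation}
This implies $J^*>0$. Otherwise $z^n\to0$ in $L^2$, and $\cE(\psi,z^n)\to0$ by the Cauchy--Schwarz inequality for $\cE$. Then \eqref{eq:psi} would contradict $\ell(z^n)=1$.

\smallskip
\textbf{4.} Put $c=2J^*k(T)/(\gamma_0Tk(T)+M)\ge0$. For nonnegative $y\in\cZ$ we have $\ell(y)\ge k(T)\|y\|_{L^1}$, so \eqref{eq:psi} gives
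\begin{equation}\label{eq:sub}
\cE(c\psi,y)\le J^*\ell(y).
\end{equation}
Define $\Phi(z)=\cE(z,z)-2J^*\ell(z)+J^*$. By homogeneity, $\cE(z,z)\ge J^*\ell(z)^2$, and hence $\Phi\ge0$.

Given $z\in\cZ$, let $y=(c\psi-z)^+$. Then $z+y=c\psi+(z-c\psi)^+$. By \eqref{eq:disjoint} and \eqref{eq:sub},
\[
\Phi(z)-\Phi(z+y)=\cE(y,y)-2\cE(z+y,y)+2J^*\ell(y)\ge\cE(y,y).
\]
Consequently,
\[
\eps\|(c\psi-z^n)^+\|_{L^2}^2\le\Phi(z^n)=J(\xi^n)-J^*\to0 .
\]
Thus $z^*\ge c\psi$, and $X_t^*\ge c(K\psi)_t\ge\frac12ck(T)(T-t)^2$ a.e. If $k(T)>0$, then $c>0$.
\end{proof}

\section{Stochastic market depth}\label{se:stoch}

We return to finitely many dates and let $\gamma$ be a positive process adapted to a filtration $(\cF_i)_{i=0}^n$ on a finite probability space. We assume that $\cF_0$ is trivial and that every outcome has positive probability. Trades are adapted, the constraint $\sum_j\xi_j=x$ holds on every path, and the objective is $E[J(\xi)]$.

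The process $\gamma$ is \emph{admissible} if $E[J(\xi)]>0$ for all adapted $\xi\ne0$. It is \emph{predictable} if $\gamma_{i+1}$ is $\cF_i$-measurable for all $i<n$. Overshooting now means that $P(X_i^*<0)>0$ for some $i$. The next statement quantifies over all such probability spaces.

\begin{theo}\label{th:stoch}
Let $g$ be a decay kernel on $[0,\infty)$ with $g(s,t)<1$ for $s<t$ and $\lim_{t\to\infty}g(s,t)=0$ for all $s$.

\smallskip
(i) Overshooting is excluded for all calendars and all admissible predictable $\gamma$ if and only if
\begin{equation}\label{eq:mult}
g(r,t)=g(r,s)g(s,t),\qquad r<s<t.
\end{equation}

(ii) There are three dates and an admissible adapted $\gamma$ for which the first trade overshoots.
\end{theo}

Condition \eqref{eq:mult} means that $g(s,t)=e^{-(R(t)-R(s))}$ for an increasing function $R$. So within this class the exponential form used in \cite{AKU} is the only one for which the sign of the position withstands random predictable depth. For exponential decay, \cite[Example~5.6]{AKUdisc} already shows that random depth and resilience can cause premature closure although resilience is positive. Step~1 below is a version of the backward recursion in \cite[Theorem~2.1]{AKUdisc}.

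\begin{proof}[Proof of Theorem~\ref{th:stoch}]
Let $x=1$.

\smallskip
\textbf{1.} Assume \eqref{eq:mult}, and let $\gamma$ be admissible and predictable. For $i<n$ put
\[
\beta_i=g_{i,i+1},\qquad\kappa_i=\frac1{\gamma_i}-\frac{\beta_i^2}{\gamma_{i+1}},\qquad c_i=\frac1{\gamma_i}-\frac{\beta_i}{\gamma_{i+1}} .
\]
These quantities are $\cF_i$-measurable, and $c_i<\kappa_i$. We use $u_i=\sum_{l\le i}\gamma_lg_{li}\xi_l$ as the control. Then
\[
2J=\sum_{i<n}\kappa_iu_i^2+u_n^2/\gamma_n,
\]
so admissibility gives $\kappa_i>0$. The state $h_i=1-\sum_{l\le i}\xi_l+u_i/\gamma_i$ satisfies $h_0=1$ and $h_{i+1}=h_i-c_iu_i$. The terminal constraint reads $u_n=\gamma_nh_n$.

By backward induction, the minimal expected value of the terms of $2J$ from date $i$ on is $Y_ih_i^2$. Here $Y_n=\gamma_n$ and, with $\bar Y_i=E[Y_{i+1}\mid\cF_i]$,
\[
Y_ih^2=\min_u\big\{\kappa_iu^2+\bar Y_i(h-c_iu)^2\big\}.
\]
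Inductively $Y_i>0$, and the choice $u=\gamma_ih$ shows that $Y_i\le\gamma_i$. Inserting the minimizer gives
\[
h_{i+1}=\frac{\kappa_i}{\kappa_i+\bar Y_ic_i^2}\,h_i,\qquad
X_i^*=\frac{\kappa_i-c_i\beta_i\bar Y_i/\gamma_{i+1}}{\kappa_i+\bar Y_ic_i^2}\,h_i .
\]
Predictability implies $0<\beta_i\bar Y_i/\gamma_{i+1}<1$. Together with $\kappa_i>\max\{c_i,0\}$, this shows that $X_i^*>0$ for all $i<n$.

\smallskip
\textbf{2.} Conversely, assume that predictable depth never leads to overshooting. By Theorem~\ref{th:disc}, $g$ is regenerative. If \eqref{eq:mult} fails, there are therefore dates $t_0<t_1<t_2$ with $f_{02}>0$.

Fix $\gamma_0=1$ and $\gamma_1\in(g_{01}^2,g_{01})$. By \eqref{eq:two}, the optimal first trade $\bar\xi$ for the two dates $t_0,t_1$ is negative. We add a date $t_3$ and two scenarios for $(\gamma_2,\gamma_3)$, a rare one and an ordinary one. The scenario is revealed at $t_1$, so $\gamma$ is predictable.

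In the rare scenario let $\gamma_2>g_{12}^2\gamma_1$ and $\gamma_3=1$. Let $C'$ be the Hessian of \eqref{eq:J} for the dates $t_1,t_2,t_3$. If it is positive definite, the optimal continuation $\xi'=(\xi_1,\xi_2,\xi_3)^\top$ after a first trade $\xi_0$ solves
\[
C'\xi'+\xi_0(g_{01},g_{02},g_{03})^\top=m'\one,\qquad\one^\top\xi'=1-\xi_0 .
\]
Consider first the limit $t_3\to\infty$, in which $g_{03}=g_{13}=g_{23}=0$. Then $C'$ is positive definite, $\xi_3=m'$, and
\[
m'\,\one^\top(C')^{-1}\one=1-\xi_0+\xi_0\Big(\frac{g_{01}}{\gamma_1}+\frac{(1-g_{12})f_{02}}{\gamma_2-g_{12}^2\gamma_1}\Big).
\]
For $\xi_0=\bar\xi$ the right-hand side is negative if $\gamma_2$ is close enough to $g_{12}^2\gamma_1$. Fix such a $\gamma_2$. By continuity, we can then fix a finite $t_3$ such that $C'$ is positive definite and $\xi_3<0$ for all $\xi_0$ in an open neighbourhood $V$ of $\bar\xi$.

In the ordinary scenario let $\gamma_2=\gamma_3=N$. The block of the Hessian for $t_2,t_3$ is $N$ times a positive definite matrix, and all other entries are independent of $N$. So this deterministic profile is admissible for large $N$, and its optimal first trade tends to $\bar\xi$. Fix $N$ such that this trade lies in $V$.

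Give the rare scenario probability $p$. In both scenarios the costs are strictly convex in $\xi'$. Unconstrained minimization over $\xi'$ leaves a multiple of $\xi_0^2$, with a positive coefficient in the ordinary scenario. Hence $\gamma$ is admissible for small $p$. Constrained minimization over $\xi'$ leaves a quadratic polynomial in $\xi_0$, whose coefficients tend to those of the ordinary scenario as $p\to0$. Hence $\xi_0^*\in V$ for small $p$. In the rare scenario we then have $X_2^*=\xi_3^*<0$, a contradiction.

\smallskip
\textbf{3.} To prove (ii), fix $t_0<t_1$, write $\beta=g_{01}$, and let $\gamma_0=1$. At $t_1$ it is revealed whether $(\gamma_1,\gamma_2)$ equals $(\beta^2/2+\delta,\delta)$ or $(\delta^{-2},\delta^{-3})$. Each case has probability $1/2$.

Consider the limit $t_2\to\infty$, in which $g_{02}=g_{12}=0$. Admissibility then means
\[
\beta^2E[1/\gamma_1]=\frac{\beta^2}{\beta^2+2\delta}+\frac{\beta^2\delta^2}2<1,
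\]
which holds for small $\delta>0$. Given $\xi_0$, the minimal expected costs are
\[
\frac{\xi_0^2}2+E\Big[\frac{\gamma_2(1-\xi_0)^2}2-\frac{(\gamma_2(1-\xi_0)-\beta\xi_0)^2}{2(\gamma_1+\gamma_2)}\Big].
\]
This function is strictly convex. Its derivative at $\xi_0=1$ is
\[
1-E\Big[\frac{\beta(\gamma_2+\beta)}{\gamma_1+\gamma_2}\Big],
\]
which tends to $-\beta/2$ as $\delta\to0$. So $\xi_0^*>1$ for small $\delta$. Fix such a $\delta$. By continuity, admissibility and $\xi_0^*>1$ persist for large finite $t_2$.
\end{proof}

\section{Case studies}\label{se:cs}

Depth is deterministic in this section. Equation \eqref{eq:sonine} has at most one solution $(b,k)\in\R\times L^1(0,T)$, as one sees by convolving it with a second solution. To apply Theorem~\ref{th:cont}, it is therefore enough to find one solution and inspect it.

\begin{ex}[Overshooting without self-excitation]\label{ex:linear}
Let $G(t)=1-t/4$ on $[0,2]$. This kernel is positive, strictly decreasing and convex. Here $b=1$ and $k(t)=e^{t/4}/4$ is increasing, so overshooting occurs for some admissible profile.

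For an explicit discrete instance take the dates $0,1,2$ and $\gamma=(12,7,7)$. The Hessian of \eqref{eq:J} is
\[
\begin{pmatrix}12&9&6\\9&7&21/4\\6&21/4&7\end{pmatrix}.
\]
Its leading minors are $12$, $3$ and $21/4$, so the profile is admissible. It maps $(-77,120,-12)^\top$ to $84\cdot\one$. For $x=31$ the optimal positions are thus $108$, $-12$ and $0$.
\end{ex}

\begin{ex}[Self-excitation without overshooting]
Take $\rho=0$ and let $\nu$ be the unit mass at $1$ in \eqref{eq:laplace}, so that the deviation is echoed after one unit of time. Then
\[
G(t)=e^{-t}+(t-1)^+e^{-(t-1)},\qquad t\in[0,2].
\]
The decay rate $-G'/G$ is negative on $(1,2-1/e)$. Nevertheless, by Corollary~\ref{co:king}, no calendar and no admissible profile lead to overshooting or premature closure.
\end{ex}

\begin{ex}[Negative resilience with power-law memory]\label{ex:power}
Let $G(t)=e^{-\rho t}t^{-\alpha}$ on $(0,T)$, where $0<\alpha<1$ and $\rho\in\R$. Euler's beta integral shows that \eqref{eq:sonine} holds with $b=0$ and
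\[
k(t)=\frac{\sin\pi\alpha}\pi\Big(e^{-\rho t}t^{\alpha-1}+\rho\int_0^te^{-\rho s}s^{\alpha-1}\,ds\Big).
\]
The derivative of the bracket is $(\alpha-1)e^{-\rho t}t^{\alpha-2}<0$. Hence $G$ is completely positive if and only if $k(T)\ge0$. This always holds for $\rho\ge0$. For $\rho<0$, expanding the exponentials shows that it holds if and only if $-\rho T\le y_\alpha$, where $y_\alpha$ is the unique positive solution of
\[
(1-\alpha)\sum_{j\ge1}\frac{y^j}{j!\,(j-1+\alpha)}=1 .
\]
By Theorem~\ref{th:cont}, some admissible profile leads to overshooting if and only if $\rho T<-y_\alpha$. Numerically, $y_{1/2}\approx0.854$. As $\alpha\downarrow0$ we have $y_\alpha\to0$, which recovers the threshold $\rho<0$ of the exponential kernel.
\end{ex}

\begin{ex}[Self-exciting order flow]
With constant coefficients, the single-player model of \cite{FHX} has the kernel
\[
G(t)=e^{-\rho t}+\alpha\int_0^te^{-\rho(t-s)}e^{-(\beta-\alpha)s}\,ds,\qquad\rho>0,\quad0<\alpha<\beta .
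\]
Here $\alpha$ is the strength of the excitation and $\beta$ is its decay rate. Taking Laplace transforms gives $b=1$ and
\[
k(t)=\frac{\rho(\beta-\alpha)}\beta+\frac{\alpha(\rho-\beta)}\beta\,e^{-\beta t}.
\]
In the model \eqref{eq:Jc}, this kernel therefore excludes overshooting for all admissible profiles if and only if $\beta\le\rho$. The criterion compares the two decay rates and does not involve the strength of the excitation.
\end{ex}

\end{document}
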